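\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Op}{O_\prec}
\newcommand{\hp}{\hat p}
\newcommand{\hq}{\hat q}
\begin{document}
\begin{center}
{\LARGE\bfseries Universality of the Whole Equilibrium in Random\\[2pt]
Matrix Games with More Than Four Moments\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How much of the payoff law can be read from the solution of a large random zero-sum game? Consider $r\times n$ games with $r/n\to\alpha\in(0,\infty)$ and independent entries from a fixed law with mean zero, variance one and a finite moment of order greater than four. Two such games have the same third moment if and only if they can be coupled so that, with probability tending to one, their optimal supports are identical and their optimal strategies and pure-action payoffs differ by at most $\exp(-n^{1/25})$. No density or symmetry is assumed. For fair signs and Gaussians the coupling fails with probability at most $n^{-1/2+o(1)}$. A nonzero third moment reweights the Gaussian equilibrium by the exponential of one explicit statistic. It follows that the support size and the value have a joint Gaussian limit at every aspect ratio, and that the support size obeys a local limit theorem. The proof computes the density of the entire equilibrium by Fourier inversion in $r+n-1$ dimensions.
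\end{abstract}

\section{The game and its equilibrium record}\label{sec:main}
Berg and Engel used the replica method to predict the value and the support fraction of a large Gaussian game at every aspect ratio. Their simulations matched the prediction, and a note adds that fair signs gave virtually the same results \cite[note~11]{BE}. Faris and Maier had seen similar agreement between Gaussian and uniform payoffs \cite{FM}. Each experiment compares a few summary statistics, while the solution of an $r\times n$ game has $r+n-1$ free coordinates. Could an observer who is shown all of them, to high precision, tell which law produced the board?

For square Gaussian games, Jonasson found the asymptotic mean support \cite{Jon}, and Cosson and Massouli\'e found the order of the value \cite{CM}. Roberts gave exact formulas for Cauchy entries \cite{Rob}. The closest earlier work is that of Zhou \cite{Zhou}. For square boards with a symmetric entry law of finite variance, it proves a joint Gaussian limit for support size and value and identifies the limiting empirical law of the weights. For atomless laws the joint limit extends to $r-n=O(\sqrt n)$. In other random convex programs, comparison arguments give universality of phase transitions, optimal values and empirical distributions of optimizers \cite{OT,HS,ZL}. We assume more moments than \cite{Zhou}, remove the restrictions on symmetry and shape, and compare the joint law of all the coordinates.

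On a real $r\times n$ matrix $A$, the row player chooses a probability vector $p$ to maximize $p^\top Aq$, and the column player chooses $q$ to minimize it. When the optimal pair is unique, call
\[
 \omega(A)=(p,q,u,w),\qquad u=Aq,\quad w=A^\top p,
\]
the \emph{record} of the game. It lists the weight and the payoff of every pure action. It determines the value $v=p\cdot u$ and the supports $I,J$ of $p,q$. Two records \emph{agree} if both exist, they have the same supports, and their Euclidean distance is at most $\exp(-n^{1/25})$.

Throughout, $r/n\to\alpha\in(0,\infty)$ and $\delta\in(0,1]$ is fixed. An entry law is \emph{admissible} if it does not depend on $n$ and a sample $\xi$ satisfies
\[
 \E\xi=0,\qquad \E\xi^2=1,\qquad \E|\xi|^{4+\delta}<\infty .
\]
Put $\kappa_3=\E\xi^3$ and $\kappa_4=\E\xi^4-3$.

\begin{theorem}[Coupling of whole equilibria]\label{thm:couple}
Let $A$ and $A'$ have independent entries from two admissible laws. They can be coupled so that their records agree with probability tending to one if and only if the two laws have the same third moment. If both third moments vanish, there is a coupling that fails with probability at most $n^{-\delta/2}(\log n)^C$ for large $n$, where $C$ does not depend on $n$.
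\end{theorem}

Some tolerance is needed in the definition of agreement. A sign matrix has a rational record, and a Gaussian matrix almost surely does not.

The effect of the third moment can be described explicitly. Write $|\cdot|$ for the Euclidean or Frobenius norm, and put $\hp=p/|p|$, $\hq=q/|q|$ and $k=|I|$. The matrix of smallest norm with $Mq=u$ and $M^\top p=w$ is
\[
 M=\frac{uq^\top}{|q|^2}+\frac{pw^\top}{|p|^2}-\frac{v\,pq^\top}{|p|^2|q|^2}.
\]
Define
\begin{equation}\label{eq:S}
 S(\omega)=\frac16\sum_{i,j}M_{ij}^3-\frac12\sum_{i,j}M_{ij}(\hp_i^2+\hq_j^2)
 +\frac1k\sum_{I\times J}M_{ij}.
\end{equation}
Let $\mathsf P_G$ be the law of the record of a standard Gaussian matrix $G$. Let $\mathsf P_\kappa$ be the probability measure proportional to $e^{\kappa S}\one_{\{|S|\le\log n\}}\,d\mathsf P_G$.

\begin{theorem}[The law of the record]\label{thm:tilt}
Under $\mathsf P_G$ one has $S\Rightarrow N(0,\varsigma^2)$, where $\varsigma>0$ depends only on $\alpha$. For every admissible law, $\omega(A)$ can be coupled to agree with a sample from $\mathsf P_{\kappa_3}$ with probability tending to one.
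\end{theorem}

To read off the classical observables, let $\varphi$ be the standard normal density and set $m_j(z)=\int_z^\infty(x-z)^j\varphi(x)\,dx$. The equations
\begin{equation}\label{eq:pop}
 r\,m_0(z)=n\,m_0(z'),\qquad m_2(z)\,m_2(z')=m_0(z)\,m_0(z')
\end{equation}
have a unique solution $(z_*,z_*')$, as shown in Section~\ref{sec:regular}. Abbreviate $m_j=m_j(z_*)$ and $m_j'=m_j(z_*')$. Put $k_*=rm_0$ and $v_*=z_*\sqrt{m_2'}/(m_1'\sqrt n)$.

\begin{theorem}[Support and value at every aspect ratio]\label{thm:clt}
For an admissible law, let $V$ be the value and $K$ the support size of any measurable choice of optimal strategy. There are a vector $\rho$ and a positive definite matrix $\Sigma$, depending only on $\alpha$, such that
\[
 \Bigl(\frac{K-k_*}{\sqrt n},\ n(V-v_*)\Bigr)\Longrightarrow N(\kappa_3\rho,\Sigma)
\]
and
\[
 \sum_k\Bigl|\Pp(K=k)-\frac1{\sqrt{n\Sigma_{11}}}\,
 \varphi\Bigl(\frac{k-k_*-\kappa_3\rho_1\sqrt n}{\sqrt{n\Sigma_{11}}}\Bigr)\Bigr|\longrightarrow0 .
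\]
The matrix $\Sigma$ is determined by \eqref{eq:linear}. In particular
\[
 \Sigma_{22}=\lim_{n\to\infty}\frac{m_2m_2'}{\alpha\,(m_1m_1')^2}
 \Bigl(\frac{m_4-m_2^2}{4m_2}+\frac{m_4'-(m_2')^2}{4m_2'}-1\Bigr).
\]
\end{theorem}

At $\alpha=1$ one obtains $\Sigma=\operatorname{diag}(1/8,\pi^2/4)$, the constants of \cite{Zhou}.

The proof starts by adding a tiny Gaussian bonus to each pure action, which gives the record a density (Section~\ref{sec:density}). This is a Kac--Rice calculation, of the kind used for random games in \cite{McL,Rob}. We evaluate the density by exponential tilting and Fourier inversion, as in the enumeration of graphs and tables with prescribed margins \cite{MW,BH}. Here the margins have real weights, the frequencies can be much larger than any power of $n$, and the integrand carries a squared determinant. Section~\ref{sec:freq} removes the large frequencies using the lack of arithmetic structure in typical weights, an idea from \cite{RV} that also underlies the one-dimensional projection estimate of \cite{Zhou}. In Section~\ref{sec:core} the determinant cancels the fourth-moment correction. From \cite{Zhou} we also take the device of normalization: an estimate on typical records suffices once it accounts for total mass one. Section~\ref{sec:return} applies it and removes the bonuses.

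We write $X\prec Y$ or $X=\Op(Y)$ for $|X|\le(\log n)^CY$. Positive constants $c,C$ may depend on the entry law and on $\alpha$, and $n$ is always large.

\section{From an equilibrium to its density}\label{sec:density}

\subsection{Counting a record by its bonuses}
From now on a record is a tuple $\omega=(p,q,u,w)$ of the following form. The probability vectors $p,q$ have supports $I,J$ of a common size $k$. For some $v$, one has $u_i=v$ on $I$, $u_i<v$ off $I$, $w_j=v$ on $J$, and $w_j>v$ off $J$. The measure $d\omega$ counts the pairs $(I,J)$ and is Lebesgue measure in $v$, $u_{I^c}$, $w_{J^c}$ and $k-1$ coordinates of each strategy. Put
\[
 \widetilde A=\begin{pmatrix}A_{IJ}&\one\\ \one^\top&0\end{pmatrix},
 \qquad D=D_{IJ}(A)=\det\widetilde A .
\]
Say that $A$ \emph{realizes} $\omega$ if $Aq=u$, $A^\top p=w$ and $D\ne0$. By complementary slackness, every optimal column strategy then solves the same nonsingular system as $q$, and likewise for rows. Hence $\omega=\omega(A)$, and a matrix realizes at most one record. A Gaussian matrix realizes one almost surely, by general position (see \cite[Proposition~2.1]{CM}).

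The spaces $T=\{xq^\top+py^\top\}$ and $T_0=\{x\one^\top+\one y^\top\}$ have dimension $d=r+n-1$. Let $\Pi,\Pi_0$ be the orthogonal projections onto them. The equations $Aq=u$ and $A^\top p=w$ say that $\Pi A=M$. Adding an element of $T_0$ leaves $D$ unchanged. Each $t\in T$ is recovered from its row and column sums by $t=(t\one)q^\top+p(t^\top\one)^\top-(\one^\top t\one)pq^\top$, so
\begin{equation}\label{eq:angle}
 |t|\le Cn\,|\Pi_0t|\qquad(t\in T).
\end{equation}
In particular $\Pi$ maps $T_0$ bijectively onto $T$.

\begin{lemma}\label{lem:KR}
Fix $A$. Let $N$ be a nondegenerate Gaussian element of $T_0$, and let $\gamma$ be the density of $\Pi N$ on $T$. The record realized by $A+N$ has the subprobability density
\[
 |q|^{1-r}|p|^{1-n}\,D^2\,\gamma(M-\Pi A).
\]
\end{lemma}
\begin{proof}
Write $N=x\one^\top+\one y^\top$. Give $T_0$ the quotient of Lebesgue measure in $(x,y)$ by the translations $(x-s\one,y+s\one)$. With $s=y\cdot q$, the equations for $\omega$ read
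\[
 x=(v-s)\one-(v\one-u)-Aq,\qquad y=(s+p^\top Aq)\one+(w-v\one)-A^\top p .
\]
Pass from $(v,s,u_{I^c},w_{J^c})$ to the two coefficients of $\one$ and the slacks $v-u_i$, $w_j-v$. This change has Jacobian one. Each displayed map is then affine with determinant $\pm D$. Thus $\omega\mapsto N$ has Jacobian $D^2$, and it is injective where $D\ne0$.

On the section $y\cdot q=0$ the quotient measure is $|q|^{-1}$ times Euclidean measure. Orthonormal coordinates of $\Pi N$ are $N\hq=x/|q|$ and the part of $N^\top\hp=(y+(x\cdot p)\one)/|p|$ orthogonal to $q$. So $\Pi:T_0\to T$ has Jacobian $|q|^{1-r}|p|^{1-n}$.
\end{proof}

\subsection{The Gaussian board}
Apply the lemma to $G=(G-\Pi_0G)+\Pi_0G$. The density of $\mathsf P_G$ is $f_G=f_0\mathsf D$, where
\begin{equation}\label{eq:f0}
 f_0=(2\pi)^{-d/2}|q|^{1-r}|p|^{1-n}e^{-|M|^2/2},\qquad
 \mathsf D=\E[D^2\mid\Pi G=M].
\end{equation}
Subtract $v\one\one^\top$ from $G_{IJ}$ and use orthonormal bases beginning with $\hp$ and $\hq$. The first row and column vanish. The remaining block is a standard Gaussian matrix plus a matrix of rank at most one and squared norm $\Xi=v^2(k-|p|^{-2})(k-|q|^{-2})$. Its determinant is $\pm|p||q|D$. Therefore
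\begin{equation}\label{eq:D}
 \mathsf D=\frac{(k-1)!+(k-2)!\,\Xi}{|p|^2|q|^2}
 =\frac1{|p|^2|q|^2}\int_0^\infty\tau^{k-1}(1+\Xi/\tau)e^{-\tau}\,d\tau ,
\end{equation}
where the term containing $\Xi$ is absent if $k=1$.

Convenient coordinates for this density come from Gordon's auxiliary function $|q|\,g\cdot p-|p|\,h\cdot q$ \cite{Gor,TOH}, which was applied to games in \cite{CM}. Call $(z,z')$ \emph{thresholds} for $(g,h)\in\R^r\times\R^n$ if $P=(g-z\one)_+$ and $Q=(h-z'\one)_+$ are nonzero and
\begin{equation}\label{eq:thresh}
 g\cdot P=h\cdot Q=ab,\qquad\text{where } a=|P|,\ b=|Q| .
\end{equation}
With $\sigma=\sum_iP_i$ and $\sigma'=\sum_jQ_j$, set
\begin{equation}\label{eq:coords}
 p=P/\sigma,\qquad q=Q/\sigma',\qquad u=|q|(g-P),\qquad w=-|p|(h-Q).
\end{equation}
Then $p\cdot u=q\cdot w=v$, where $v=|p||q|(b-a)=z|q|=-z'|p|$. Let $\mathcal M$ be the set of pairs that have thresholds, have no coordinate equal to its threshold, and give supports of equal size. On $\mathcal M$, \eqref{eq:coords} is a record, and
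\[
 M=g\hq^\top-\hp h^\top .
\]

\begin{lemma}\label{lem:gauss}
Thresholds are unique. The measure $\mathsf Q$ with density $\sqrt{2\pi}\,(a+b)\one_{\mathcal M}$ relative to the standard Gaussian law of $(g,h)$ is a probability measure, and \eqref{eq:coords} carries it to $\mathsf P_G$.
\end{lemma}
\begin{proof}
The vectors $u,w$ are the gradients of Gordon's function at $(p,q)$. They satisfy $u\le v\one$ and $w\ge v\one$, with equality on the supports. Since $h\cdot q>0$, strict concavity makes $p$ the only maximizer against $q$ among probability vectors. Similarly $q$ is the only minimizer against $p$. Saddle points are interchangeable, so there is at most one such pair. It determines $v,z,z'$.

The map $(g,h)\mapsto(\omega,\tau)$ with $\tau=ab$ is a bijection from $\mathcal M$ onto the pairs of a record and a positive number. To invert it, solve $ab=\tau$ and $b-a=v/(|p||q|)$, and put $g=u/|q|+a\hp$ and $h=-w/|p|+b\hq$. One has $|g|^2+|h|^2=|M|^2+2\tau$. By \eqref{eq:D}, $f_G$ is the marginal of the density
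\begin{equation}\label{eq:joint}
 (2\pi)^{-d/2}|q|^{-r-1}|p|^{-n-1}\,\tau^{k-1}(1+\Xi/\tau)\,e^{-(|g|^2+|h|^2)/2}.
\end{equation}
The unused coordinates contribute the Jacobian $|q|^{r-k}|p|^{n-k}$. For the others,
\[
 dp\,dq\,dv\,d\tau=(a+b)|p|^2|q|^2(\sigma\sigma')^{1-k}\,dP\,dQ,\qquad \sigma\sigma'=\frac{\tau}{|p||q|}.
\]
Finally $g_I=P_I+z\one$ and $h_J=Q_J+z'\one$, where
\begin{equation}\label{eq:z}
 z=a(b-a)/\sigma,\qquad z'=b(a-b)/\sigma' .
\end{equation}
The derivative of this map is a rank-two perturbation of the identity. Its determinant is
\[
 \det\begin{pmatrix}-\frac{b-a}{a}(k|p|^2-1)&\frac{a\sigma'}{b\sigma}\\[3pt]
 \frac{b\sigma}{a\sigma'}&\frac{b-a}{b}(k|q|^2-1)\end{pmatrix}=-(1+\Xi/\tau).
\]
Substitution in \eqref{eq:joint} leaves the stated density.
\end{proof}

\subsection{Regular records}\label{sec:regular}
The ratio $m_2(z)/m_0(z)$ is the second moment of the law on $(0,\infty)$ with density proportional to $e^{-zx-x^2/2}$. Its derivative is minus the covariance of $x$ and $x^2$, so it is negative, and the ratio decreases from infinity to zero. The second equation in \eqref{eq:pop} therefore makes $z'$ a decreasing bijective function of $z$, and the first has exactly one solution along this curve. In logarithms the Jacobian of \eqref{eq:pop} has sign pattern $\left(\begin{smallmatrix}-&+\\-&-\end{smallmatrix}\right)$, so it is nonsingular.

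Write $\|x\|$ for the distance from $x$ to the nearest integer, and put
\[
 \varepsilon=\exp(-n^{0.05}),\qquad H=\varepsilon^{-3},\qquad \eta=(\log n)^{-2}.
\]
Let $I_0=\{i:g_i-z_*\in[1,2]\}$ and $J_0=\{j:h_j-z_*'\in[1,2]\}$. Divide each set, in index order, into \emph{blocks} of size between $n^{0.1}$ and $2n^{0.1}$. For a small constant $c_0$, call a pair in $\mathcal M$ \emph{regular} if it has the following properties.
\begin{enumerate}
\item[(R1)] All coordinates of $g,h$ are at most $\log n$ in absolute value. Both empirical distribution functions are within $n^{-1/2}\log n$ of the normal one. The thresholds are within $n^{-1/2}\log^4n$ of $z_*,z_*'$.
\item[(R2)] For every block $\mathcal B\subset I_0$ and $|s|\le H^2$, one has $\max_{i\in\mathcal B}\|sP_i\|\ge c_0\min(|s|,1)$. The same holds for $Q$ on the blocks of $J_0$.
\item[(R3)] Let $\mathcal B\subset I_0$ be a block and $x\in[-H,H]^{\mathcal B}$. If
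$Q_jx\in\mathbb Z^{\mathcal B}+[-H,H]P_{\mathcal B}+[-\eta,\eta]^{\mathcal B}$
for all but $\sqrt n$ indices $j\in J_0$, then $x\in[-4H,4H]P_{\mathcal B}+[-9\eta,9\eta]^{\mathcal B}$.
\item[(R4)] Every positive weight and every positive slack of the record is at least $\varepsilon^{1/4}$.
\end{enumerate}
Let $\Omega$ be the set of records of regular pairs. By (R1) and integration by parts, the sum of a fixed polynomial in $g_i$, over $I$ or over $I^c$, is within $\Op(\sqrt n)$ of the corresponding Gaussian integral times $r$. The same holds for columns. Thus $k,a^2,b^2,\sigma,\sigma'$ have order $n$, $\mathsf D$ has order $k\,k!$, and
\begin{equation}\label{eq:sizes}
 k-ab\prec\sqrt n,\qquad \hp_i,\hq_j\le\frac{C\log n}{\sqrt n},\qquad
 |M_{ij}|\le\frac{C\log^2n}{\sqrt n},\qquad |M|^2\le Cn .
\end{equation}

\begin{lemma}\label{lem:regular}
The $\mathsf Q$-probability of an irregular pair is smaller than every fixed power of $1/n$.
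\end{lemma}
\begin{proof}
The density of $\mathsf Q$ has $L^2$ norm $O(\sqrt n)$, since $a\le|h|$ and $b\le|g|$. For (R1)--(R3) we may therefore use independent Gaussian coordinates. The first two assertions of (R1) follow from Gaussian tails and the Dvoretzky--Kiefer--Wolfowitz inequality. After division by $n$, the equations \eqref{eq:thresh} are then within $O(n^{-1/2}\log^3n)$ of the equations $rm_0(z)=nm_0(z')=\sqrt{rn\,m_2(z)m_2(z')}$, uniformly on compact sets. These are equivalent to \eqref{eq:pop}. Their nonsingular Jacobian and Brouwer's theorem supply the required thresholds.

We prove (R2) and (R3) simultaneously for all $z,z'$ within $1/2$ of $z_*,z_*'$. Condition on $I_0,J_0$, which have at least $cn$ elements outside exponentially small probability. For fixed $z,z'$, the corresponding $P_i,Q_j$ are independent and lie in $[1/2,5/2]$. Each has a density bounded above and below on an interval of length one. Property (R2) is immediate for $|s|\le1/6$. For larger $|s|$ one has $\Pp(\|sP_i\|\le2c_0)\le1/2$ if $c_0$ is small, so a block fails with probability at most $2^{-n^{0.1}}$. A net in $(s,z)$ of mesh $H^{-3}$ has $\exp(O(n^{0.05}))$ points. This proves (R2).

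Condition on $g$ satisfying (R2), and fix $(x,z,z')$ in a net of mesh $H^{-2}$. The net has $\exp(O(n^{0.15}))$ points. Put
\[
 \mathcal K=[-H,H]P_{\mathcal B}+[-2\eta,2\eta]^{\mathcal B},\qquad
 \mathcal T=\{s:sx\in\mathbb Z^{\mathcal B}+\mathcal K\}.
\]
If $\mathcal T$ misses measure at least $1/5$ of the interval carrying the $Q_j$, then at least $cn$ of them miss $\mathcal T$, outside probability $e^{-cn}$. A union bound covers all such net points. Otherwise $\mathcal T$ meets $\mathcal T+s$ for every $s\in[0,1/2]$, so the segment $[0,1/2]x$ lies in $\mathbb Z^{\mathcal B}+2\mathcal K$. The integer translates of the compact set $2\mathcal K$ are disjoint. Indeed, if an integer vector is within $8\eta$ of $sP_{\mathcal B}$ in every coordinate, with $|s|\le4H$, then (R2) gives $|s|\le8\eta/c_0$, and the vector is zero. By connectedness $x/2\in2\mathcal K$. Rounding to the net costs less than $\eta$ in the hypothesis and in the conclusion, which proves (R3).

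For (R4), note that $\log f_G$ has gradient at most $n^C$ where $|u|,|w|\le n$. Consider the records with $|u|,|w|\le n/2$ in which a specified slack or weight is below $\varepsilon^{1/4}$. Increase it by successive multiples of $\varepsilon^{1/4}$, up to a small fixed power of $1/n$. For a weight, take the increase from a specified weight of size at least $1/(r+n)$. The resulting sets are disjoint, and each has at least half the original mass. That mass is therefore at most $n^C\varepsilon^{1/4}$. Sum over the specified coordinates.
\end{proof}

\subsection{A Gaussian limit with one linear condition}
Let $\mathsf f_z(x)\in\R^7$ list $\one_{\{x>z\}}$, then $(x-z)_+^j$ for $j=1,2,3$, and then $(z-x)_+^j$ for $j=1,2,3$. At the random thresholds put
\[
 \Delta=(\Delta_0,\ldots,\Delta_6)=\sum_i\mathsf f_z(g_i)-r\!\int\!\mathsf f_z\varphi,\qquad
 U=\Delta_0-z\Delta_1-\Delta_2=\sum_i(\one_{\{g_i>z\}}-g_iP_i).
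\]
Define $\Delta',U'$ from $h,z'$. On $\mathcal M$ one has $U=U'=k-ab$. By the \emph{free model} we mean independent Gaussian coordinates with the thresholds frozen at $z_*,z_*'$.

\begin{lemma}\label{lem:cond}
Under $\mathsf Q$, the vector $(\Delta,\Delta')/\sqrt n$ converges in law to its Gaussian limit in the free model, conditioned on $U=U'$. The thirteen sums in $\sum_i\mathsf f_z(g_i)$ and $\sum_j\mathsf f_{z'}(h_j)$, with $k$ counted once, satisfy the corresponding local limit theorem, uniformly on windows of size $O(\sqrt n)$.
\end{lemma}
\begin{proof}
The thirteen sums determine $\Xi$, and they determine $z,z'$ by \eqref{eq:z}. The last Jacobian in the proof of Lemma~\ref{lem:gauss} shows that their density is
\[
 \sqrt{2\pi}\,(a+b)\bigl(1+\Xi/(ab)\bigr)\,\varphi_{r,z}\,\varphi_{n,z'} .
\]
Here $\varphi_{r,z}$ is the density of a sum of $r$ independent copies of $\mathsf f_z$ at a standard normal point, with counting measure in the first coordinate. Given that binomial coordinate, it describes two independent sums of three-dimensional vectors. Their summands have polynomially decaying characteristic functions by van der Corput's lemma, uniformly for bounded $z$. The local limit theorems for the binomial law and for densities \cite[Section~19]{BR} show that the rescaled $\varphi_{r,z}$ is normal up to an error $\Op(n^{-1/2})$ on the window allowed by (R1). The prefactor is constant there up to the same relative error.

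The map from the thirteen sums to $(\Delta,\Delta')$ has an injective differential at the center of the window. A vector in its kernel would give a solution of the linearization of \eqref{eq:pop}, so both thresholds, and then all the sums, would have zero variation. The image is the hyperplane $U=U'$. The rescaled window has volume $\Op(1)$ and probability $1-o(1)$, so normalization completes the proof.
\end{proof}

\section{Which frequencies contribute?}\label{sec:freq}
Fix an admissible law and condition every entry on $|\xi|\le R=\sqrt n/\log^3n$. This changes the board with probability $\Op(n^{-\delta/2})$. From now on $A$ is the conditioned board. Put $\Lambda(\zeta)=\log\E e^{\zeta A_{11}}$ and $\Psi(\zeta)=\Lambda(\zeta)-\zeta^2/2$. The first four derivatives of $\Lambda$ are bounded for $|\operatorname{Re}\zeta|\le1/R$ and $|\operatorname{Im}\zeta|\le c$. If also $\zeta\prec n^{-1/2}$, Taylor's formula and the moment assumption give
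\begin{equation}\label{eq:cumulant}
 \Psi(\zeta)=\kappa_3\zeta^3/6+\kappa_4\zeta^4/24+\Op(n^{-2-\delta/2}).
\end{equation}
For $|\operatorname{Re}\zeta|\le1/(2R)$, Cauchy's estimate allows differentiation of \eqref{eq:cumulant} at a cost of $\sqrt n$ per derivative in the error.

Let $N$ be $\varepsilon$ times an independent standard Gaussian element of $T_0$, and let $f$ be the subprobability density of the record realized by $A+N$. Fix a regular pair and its record. Let $\E_M$ tilt the law of $A$ by $e^{\langle M,A\rangle}$, and put $\phi_{ij}(s)=\E_Me^{\ii sA_{ij}}$. For $t\in T$ write $Z=M+\ii t$ and $\chi(Z)=\E e^{\langle Z,N\rangle}$, with the bilinear pairing. Inverting the Laplace transform of $\gamma$ in Lemma~\ref{lem:KR} gives
\begin{equation}\label{eq:inversion}
 \frac f{f_0}=(2\pi)^{-d/2}\int_T\mathcal I(t)\,dt,\qquad
 \mathcal I(t)=e^{\sum\Psi(M_{ij})}\,\E_M\bigl[D^2e^{\ii\langle t,A-M\rangle}\bigr]\,\chi(Z).
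\end{equation}

\subsection{Excluding resonances}
The tilted entry laws dominate a fixed nondegenerate measure of compact support. Since $1-\cos2\pi x\ge8\|x\|^2$, there is a probability measure $\nu$ on a compact subinterval of $(0,\infty)$ such that
\begin{equation}\label{eq:damp}
 1-|\phi_{ij}(s)|^2\ge c\int\|\theta s\|^2\,\nu(d\theta)\qquad(s\in\R).
\end{equation}
The \emph{energy} of a set of cells is the sum of $1-|\phi_{ij}(t_{ij})|^2$ over that set. A set of energy $E$ has $\prod|\phi_{ij}(t_{ij})|\le e^{-E/2}$.

\begin{lemma}\label{lem:structure}
Suppose $t\in T$ has $|t|\le\varepsilon^{-2}$ and total energy at most $n^{1.1}$. Then $t=x\hq^\top-\hp y^\top$ for some $x,y$ with coordinates in $[-H,H]$ and
\[
 \sum_i\min(x_i^2,n)+\sum_j\min(y_j^2,n)\prec n^{1.3}.
\]
Each row with $|x_i|>n^{0.45}$ and each column with $|y_j|>n^{0.45}$ has energy at least $cn^{0.8}$.
\end{lemma}
\begin{proof}
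There are at least $cn^{0.9}$ blocks on each side. By \eqref{eq:damp}, some $\theta$ in the support of $\nu$ and some block $\mathcal B\subset I_0$ satisfy $\sum_{i\in\mathcal B}\sum_j\|\theta t_{ij}\|^2\le Cn^{0.2}$. Write $\theta t_{ij}=\tilde x_iQ_j+P_i\tilde y_j$ with coordinates in $[-H,H]$. All but $\Op(n^{0.2})$ columns have $\|\theta t_{ij}\|\le\eta$ throughout $\mathcal B$. By (R3) there is $|s_0|\le4H$ such that
\[
 \theta t_{ij}=(s_0Q_j+\tilde y_j)P_i+O(1/\log n)\qquad(i\in\mathcal B).
\]
On the columns just selected, (R2) forces $s_0Q_j+\tilde y_j=O(1/\log n)$. Hence $|\theta t_{ij}|=\|\theta t_{ij}\|$ there.

Fix $i_0\in\mathcal B$ and choose the representation of $t$ with $x_{i_0}=0$. Its coordinates are $O(\sqrt n\,\varepsilon^{-2})$, and $t_{i_0j}=-\hp_{i_0}y_j$ gives $\sum_j\min(y_j^2,n)\prec n^{1.2}$. For every $\theta$ one has $\|\theta t_{ij}\|^2\ge\frac12\|\theta x_i\hq_j\|^2-\|\theta\hp_iy_j\|^2$. Applying (R2) on each block of $J_0$ shows that row $i$ has energy at least
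\[
 cn^{-0.1}\min(x_i^2,n)-\Op(n^{0.2}).
\]
Summation over $i$ gives the bound on $x$. The same argument then bounds the energy of column $j$ below by $cn^{-0.1}\min(y_j^2,n)-\Op(n^{0.3})$.
\end{proof}

\subsection{Carrying the determinant through the integral}
Let the entries have a product of complex measures of total mass one, with means $\mu_{ij}$ and variances $\beta_{ij}$. Expand $D$ in the centered entries. Distinct squarefree monomials are orthogonal, which gives the classical expansion
\begin{equation}\label{eq:expand}
 \E D^2=\sum_{l=1}^k(k-l)!\sum_{|I'|=|J'|=l}D_{I'J'}(\mu)^2\,\operatorname{av}(I',J').
\end{equation}
Here $I'\subset I$, $J'\subset J$, and $\operatorname{av}(I',J')$ is the average of $\prod\beta_{i\pi(i)}$ over bijections $\pi:I\setminus I'\to J\setminus J'$. Since $(k-l)!\le k!\,(e/k)^l$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:minors}
 \sum_l(k-l)!\,2^l\sum_{I',J'}|D_{I'J'}(\mu)|^2
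 \le k\,k!\det\Bigl(\mathrm{Id}+\frac{2e}k\,\widetilde\mu^*\widetilde\mu\Bigr)
 \le k!\,n^{C(B+1)}e^{C|\mu^\circ|^2/n}.
\end{equation}
The second inequality holds when the means are at most $n$ in modulus and $\mu^\circ$ is obtained by deleting $B$ rows or columns. It follows from interlacing of singular values.

For the averages we use the inequality of Carlen, Lieb and Loss \cite{CLL}. If $\pi$ is a uniform bijection between two sets of size $k$, then $\E\prod_i|\beta_{i\pi(i)}|\le\prod_i(k^{-1}\sum_j|\beta_{ij}|^2)^{1/2}$. For real $\lambda_{ij}\in[-1,1]$ this implies
\begin{equation}\label{eq:CLL}
 \E\exp\sum_i\lambda_{i\pi(i)}\le\exp\Bigl(\frac1k\sum_{i,j}\lambda_{ij}+\frac Ck\sum_{i,j}\lambda_{ij}^2\Bigr).
\end{equation}

\begin{proposition}\label{prop:tails}
For a sufficiently large constant $C_1$, let $\mathcal C=\{t\in T:\max|t_{ij}|\le n^{-1/2}\log^{C_1}n\}$. Uniformly on $\Omega$,
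\[
 (2\pi)^{-d/2}\int_T|\mathcal I|\le k!\,e^{\kappa_3S+\Op(1)},\qquad
 (2\pi)^{-d/2}\int_{T\setminus\mathcal C}|\mathcal I|\le k!\,e^{\kappa_3S}.
\]
The first bound also holds with $D$ replaced by any $k\times k$ minor of $\widetilde A$.
\end{proposition}
\begin{proof}
Both $S$ and $\sum\Psi(M_{ij})$ are $\Op(\sqrt n)$ by \eqref{eq:sizes}.

\emph{Large norm or large energy.} By \eqref{eq:angle}, $|\chi(Z)|\le2\exp(-c\varepsilon^2|t|^2/n^2)$. Since $D^2\le e^{Cn\log n}$, the region $|t|>\varepsilon^{-2}$ contributes less than $e^{-n}$. Its complement has volume $\exp(O(n^{1.05}))$. The polynomial $D^2$ is a sum of $e^{O(n\log n)}$ monomials, each involving at most $2k$ cells. On all other cells we retain the factors $|\phi_{ij}|$. Energy above $n^{1.1}$ therefore gives $|\mathcal I|\le\exp(Cn\log n-n^{1.1}/2)$, and this region also contributes less than $e^{-n}$.

\emph{Coordinates on the remaining region.} Apply Lemma~\ref{lem:structure}. Call a row or column \emph{bad} if its coordinate exceeds $n^{0.45}$ in absolute value, and \emph{good} otherwise. The number $B$ of bad lines is $\Op(n^{0.4})$. A superscript $\circ$ denotes restriction to good lines. Adding a multiple of $(\hp,\hq)$ to $(x,y)$ preserves $t$. An interval of multiples, of length at least $1/n$, gives $|x^\circ\cdot\hp^\circ|\le1/n$. These multiples are $\Op(n^{0.65})$ and move each coordinate by $\Op(n^{0.15})$. After the shift, let $s$ run through the good coordinates of $(x,y)$. Then
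\[
 |s|\le2n^{0.45},\qquad \sum s^2\prec n^{1.3},\qquad
 |t^\circ|^2\ge\bigl(1-\Op(B/n)\bigr)\sum s^2-1,\qquad
 \sum(t^\circ_{ij})^4\prec\frac1n\sum s^4,
\]
and the bad coordinates lie in $[-2H,2H]$. The nonzero singular values of $(x,y)\mapsto t$ are $1$, apart from a single $\sqrt2$. For each set of bad lines we may thus integrate a pointwise bound over $(x,y)$ instead of $t$, at the cost of a factor $Cn$.

On good cells $t_{ij}\prec n^{-0.05}$. Integrating these cells produces $\prod\phi_{ij}(t_{ij})$ times an expectation of the form \eqref{eq:expand}, with $\mu_{ij}=\Lambda'(Z_{ij})$ and $\beta_{ij}=\Lambda''(Z_{ij})$. Taylor's formula gives
\begin{gather}
 |\mu_{ij}|\le C(|Z_{ij}|+1/n),\qquad
 |\beta_{ij}|\le\exp(\kappa_3M_{ij}+C|Z_{ij}|^2+C/n),\label{eq:mubeta}\\
 \log|\phi_{ij}(t_{ij})|\le-\tfrac12\bigl(1+\kappa_3M_{ij}-\Op(1/n)\bigr)t_{ij}^2+Ct_{ij}^4 .\label{eq:phi}
\end{gather}
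Both $|\mu^\circ|^2/n$ and the sum of $|Z_{ij}|^2$ along any matching of good cells are $\Op(1+n^{-1}\sum s^2)$.

\emph{At least one bad line.} Condition on the entries in bad lines, so that they have variance zero. By \eqref{eq:expand}, \eqref{eq:minors} and \eqref{eq:mubeta}, the integral over the good cells has modulus at most $k!\,e^{\Op(\sqrt n)}\prod_{\rm good}|\phi_{ij}|$, whenever the fixed entries lie in $[-R,R]$. As a function of the entries in one chosen bad line, this integral is a polynomial of degree at most two. Its coefficients obey the same bound up to a constant. Integrate that line one monomial at a time. All but two of its factors $|\phi_{ij}|$ survive, and its energy supplies a factor $e^{-cn^{0.8}}$. For some $L\prec1$ we obtain
\[
 |\mathcal I|\le k!\,e^{\Op(\sqrt n)-cn^{0.8}}\prod_s\exp\Bigl(-\frac{s^2}2+\frac{Ls^2}{\sqrt n}+\frac{Ls^4}n\Bigr).
\]
Each good coordinate integrates to $\sqrt{2\pi}\,(1+\Op(n^{-1/2}))$. The choices and the volume of the bad coordinates cost $\exp(\Op(n^{0.45}))$. The total normalized contribution is at most $k!\,e^{-cn^{0.8}}$, with a smaller $c$.

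\emph{No bad line.} Here the terms of order $\sqrt n$ must be retained. Let $\bar M$ be the average of $M$ on $I\times J$. Deleting $l$ rows and $l$ columns changes the mean of $\sum M_{i\pi(i)}$ by at most $3l\max|M_{ij}|$. Thus \eqref{eq:CLL} and \eqref{eq:mubeta} give
\[
 |\operatorname{av}(I',J')|\le2^l\exp\Bigl(\kappa_3k\bar M+\Op\bigl(1+n^{-1}\textstyle\sum s^2\bigr)\Bigr).
\]
Also
\begin{equation}\label{eq:quad}
 \sum_{i,j}M_{ij}t_{ij}^2=\sum_s\lambda_ss^2+\mathcal X(x,y).
\end{equation}
The coefficient of $x_i^2$ is $\sum_jM_{ij}\hq_j^2$, and that of $y_j^2$ is $\sum_iM_{ij}\hp_i^2$. Each is $\Op(n^{-1/2})$. The bilinear form $\mathcal X$ has rank at most two and norm $\Op(n^{-1/2})$. By \eqref{eq:minors} and \eqref{eq:phi},
\[
 |\mathcal I|\le k!\,e^{\sum\Psi(M_{ij})+\kappa_3k\bar M+\Op(1)}\,e^{|\kappa_3\mathcal X|}
 \prod_s\exp\Bigl(-\frac{1+\kappa_3\lambda_s}2s^2+\frac Ln(s^2+s^4)\Bigr).
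\]
The last product integrates to $(2\pi)^{d/2}\exp(-\frac{\kappa_3}2\sum\lambda_s+\Op(1))$. By \eqref{eq:S} and \eqref{eq:cumulant}, the three large terms add up to $\kappa_3S+\Op(1)$. Under the normalized product the coordinates are independent and symmetric, with densities at most $Ce^{-s^2/4}$. Unit linear forms are then uniformly subgaussian, so $e^{|\kappa_3\mathcal X|}$ has bounded second moment. This proves the first bound. Outside $\mathcal C$ some coordinate exceeds $c\log^{C_1-1}n$. Cauchy--Schwarz gains a factor $\exp(-c\log^{2C_1-2}n)$, which proves the second.

A $k\times k$ minor has the same expansion over partial matchings, with minors of $\widetilde\mu$ as coefficients. Its square has degree at most two in each line, and the deleted lines change the mean of $M$ along a matching by $\Op(n^{-1/2})$. The same estimates therefore apply.
\end{proof}

\section{The central integral and its two cancellations}\label{sec:core}

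\begin{proposition}[Likelihood ratio]\label{prop:ratio}
Under $\mathsf Q$, the statistic $S$ is a linear form in $(\Delta,\Delta')/\sqrt n$ with convergent coefficients, up to an error that is $o(1)$ on regular pairs. It converges in law to $N(0,\varsigma^2)$, where $\varsigma>0$ depends only on $\alpha$. Uniformly on $\Omega$,
\[
 f/f_G=(1+o(1))\exp(\kappa_3S-\kappa_3^2\varsigma^2/2).
\]
If $\kappa_3=0$, then $f/f_G=1+\Op(n^{-\delta/2})$.
\end{proposition}

The proof occupies this section. Let $x,y$ be independent standard Gaussian vectors, with $x$ conditioned on $x\cdot\hp=0$. Then $t=x\hq^\top-\hp y^\top$ is standard Gaussian in $T$, and
\[
 Z_{ij}=\frac{X_iQ_j}b-\frac{P_iY_j}a,\qquad X=g+\ii x,\quad Y=h+\ii y .
\]
Let $\pi:I\to J$ be an independent uniform bijection. The symbol $\E$ averages over $(t,\pi)$ with the regular pair fixed.

\subsection{Separating the determinant}
On $\mathcal C$ one has $\chi(Z)=1+O(\varepsilon)$, $\mu_{ij}=Z_{ij}+\Op(1/n)$ and $\beta_{ij}=1+\Op(n^{-1/2})$. Define
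\[
 \mathcal W=e^{\sum\Psi(Z_{ij})}\prod_{i\in I}\beta_{i\pi(i)},\qquad
 \mathcal D=\sum_{l=1}^3(k-l)!\sum_{|I'|=|J'|=l}D_{I'J'}(Z)^2 .
\]
At most $l$ transpositions turn $\pi$ into a uniform bijection with prescribed values on $I'$. Hence $\operatorname{av}(I',J')$ differs from $\E_\pi\prod\beta_{i\pi(i)}$ by $\Op(n^{-1/2})\,2^l\,\E_\pi\prod|\beta_{i\pi(i)}|$.

Up to sign, $D_{I'J'}(\mu)$ is a determinant of double differences of size $l-1$. Since $Z$ has rank at most two, a nonzero term of its multilinear expansion takes at most two columns from $Z$. For $l\ge4$ this gives $|D_{I'J'}(\mu)|\le l!\,(L^2/n)(L/n)^{l-3}$ with $L\prec1$. Also $(k-l)!\binom kl^2\le k!\,k^l/l!^2$. The terms with $l\ge4$, even when multiplied by $2^l$, therefore total $\Op(k!)$. The terms with $l\le3$ have absolute sum $\Op(k\,k!)$, and replacing $\mu$ by $Z$ changes them by $\Op(n^{-1/2})k\,k!$. Thus, on $\mathcal C$,
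\begin{equation}\label{eq:separate}
 e^{|t|^2/2}\,\mathcal I(t)=\mathcal D\,\E_\pi\mathcal W+\Op(n^{-1/2})\,k\,k!\;\E_\pi|\mathcal W| .
\end{equation}
For Gaussian entries, \eqref{eq:expand} gives $\E_G[D^2e^{\langle Z,G\rangle}]=e^{\langle Z,Z\rangle/2}\mathcal D$. Inversion shows that $\E\mathcal D=\mathsf D$ exactly. Each coordinate of $(x,y)$ occurs in a fraction $O(1/n)$ of the terms of $\mathcal D$. The Gaussian Poincar\'e inequality therefore gives
\begin{equation}\label{eq:Dconc}
 \E|\mathcal D/\mathsf D-1|^2\prec1/n .
\end{equation}

\subsection{Why the fourth moment disappears}
For $j=3,4$ put
\[
 \mathcal S_j=\frac1{j!}\sum_{\text{all cells}}Z^j+\frac1{(j-2)!}\sum_{i\in I}Z_{i\pi(i)}^{j-2}.
\]
By \eqref{eq:cumulant}, on $\mathcal C$,
\begin{equation}\label{eq:logW}
 \log\mathcal W=\kappa_3\mathcal S_3+\kappa_4\mathcal S_4-\frac{\kappa_3^2}2\sum_{i\in I}Z_{i\pi(i)}^2+\Op(n^{-\delta/2}).
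\end{equation}

Let $\mathsf E$ denote the population mean, in which $g,x,h,y$ are four independent standard normal scalars and $z,z',a,b$ are frozen. Write $\dot P=\one_{\{g>z\}}$ and $\dot Q=\one_{\{h>z'\}}$. For a polynomial $F(X,P)$ put $\mathcal AF=XF-\dot P\,\partial_PF$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
 \mathsf E\,\mathcal AF=0,\qquad
 \mathsf E[\mathcal AF\,\mathcal AF_1]=\mathsf E[\dot P\,\partial_PF\,\partial_PF_1].
\end{equation}
In the first identity the derivatives in $X$ arising from $g$ and from $\ii x$ cancel. The second follows by applying the first to $XFF_1$. The same identities hold for $(Y,Q)$. Consider
\[
 \Gamma_j=\frac{Z^j}{j!}+\frac{\dot P\dot Q}{ab}\,\frac{Z^{j-2}}{(j-2)!}.
\]
Since $\mathsf EY^j=0$, we can write $n\,\mathsf E_{h,y}Z^j/j!=XF_j(X,P)$. Differentiate in $P$ and apply \eqref{eq:ibp} to $(Y,Q)$. This gives
\begin{equation}\label{eq:div}
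 \partial_PF_j=-\frac n{ab}\,\mathsf E_{h,y}\frac{\dot QZ^{j-2}}{(j-2)!},\qquad
 n\,\mathsf E_{h,y}\Gamma_j=\mathcal AF_j,\qquad \mathsf E\Gamma_j=0 .
\end{equation}
The symmetric calculation gives $r\,\mathsf E_{g,x}\Gamma_j=\mathcal A'F_j'$ in the column variables.

Fix a large constant $C_2$. By (R1) and Gaussian hypercontractivity, the sum of any fixed polynomial in $(g_i,x_i)$, over $I$ or $I^c$, is within $\Op(\sqrt n)$ of its population value outside probability $\exp(-\log^{C_2}n)$. The same holds for columns. On $\mathcal C$, \eqref{eq:CLL} puts $\sum Z_{i\pi(i)}^2$ within $\Op(n^{-1/2})$ of $k^{-1}\sum_{I\times J}Z^2$ with the same exceptional probability. Off these events, \eqref{eq:div} and $k-ab\prec\sqrt n$ give
\[
 \mathcal S_4\prec n^{-1/2},\qquad \sum_{i\in I}Z_{i\pi(i)}^2=\vartheta+\Op(n^{-1/2}),
 \qquad \vartheta=\frac{rn}k\,\mathsf E\,\dot P\dot QZ^2=O(1).
\]
Everywhere on $\mathcal C$ both sums are $\Op(1)$, with a power of the logarithm independent of $C_2$.

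Every fixed exponential moment of $\operatorname{Re}\mathcal S_3-S$ is bounded. Up to $\Op(n^{-1/2})$, this variable is the centered version of $-\frac12\sum M_{ij}t_{ij}^2+\sum M_{i\pi(i)}$. In \eqref{eq:quad}, (R1) bounds the coefficient of $x_i^2$ by $C(1+|g_i|)/\sqrt n$, and similarly for columns. The Gaussian quadratic form thus has bounded Frobenius norm and operator norm $o(1)$. For the permutation sum use \eqref{eq:CLL} and $|M|^2\le Cn$.

Insert \eqref{eq:separate}--\eqref{eq:logW} and Proposition~\ref{prop:tails} into \eqref{eq:inversion}. With $C_2$ large, Cauchy--Schwarz removes the exceptional events and the restriction to $\mathcal C$. The result is
\begin{equation}\label{eq:reduced}
 \frac f{f_G}=e^{\kappa_3S}\Bigl(e^{-\kappa_3^2\vartheta/2}\,\E e^{\kappa_3(\mathcal S_3-S)}+\Op(n^{-\delta/2})\Bigr).
\end{equation}
This proves the assertion for $\kappa_3=0$.

\subsection{The normalization of the third-moment term}
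Write $\bar Z_{i\cdot}$, $\bar Z_{\cdot j}$ and $\bar Z$ for the row, column and overall averages of $Z$ on $I\times J$. The kernel $\Gamma_3$ is a finite sum of terms, each $O(n^{-3/2})$ times a row function times a column function. Center the row and column sums at their population values. Products of two centered sums contribute $\Op(n^{-1/2})$. Since $U=k-ab$, \eqref{eq:div} gives
\begin{equation}\label{eq:hoeffding}
 \mathcal S_3=\mathcal L+\mathcal L'-\bar ZU+\mathcal R+\Op(n^{-1/2})
\end{equation}
off the exceptional events, where
\[
 \mathcal L=\sum_i(\mathcal AF_3)_i,\qquad \mathcal L'=\sum_j(\mathcal A'F_3')_j,\qquad
 \mathcal R=\sum_{i\in I}Z_{i\pi(i)}-k\bar Z .
\]
The mean of $\mathcal S_3$ over $\pi$ and unconditioned $x,y$ is exactly $S$. The same expansion therefore gives $S=\mathsf E_x\mathcal L+\mathsf E_y\mathcal L'-\bar MU+o(1)$. This is a linear form in $(\Delta,\Delta')/\sqrt n$ with convergent coefficients, so Lemma~\ref{lem:cond} gives $S\Rightarrow N(0,\varsigma^2)$. The coefficient of $\Delta_6/\sqrt n$ tends to the nonzero limit of $-\frac16\sqrt n\sum_j\hq_j^3$, and $\Delta_6$ does not occur in $U-U'$. Hence $\varsigma>0$.

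Along any sequence of regular pairs, $\mathcal S_3-S$ has a centered complex Gaussian limit that depends only on $\alpha$. For unconditioned $x,y$, apply Lyapunov's theorem jointly to $\mathcal L-\mathsf E_x\mathcal L$, $\mathcal L'-\mathsf E_y\mathcal L'$ and $x\cdot\hp$. Then replace $x$ by $x-(x\cdot\hp)\hp$. By Taylor's formula and integration by parts, this subtracts the regression on $x\cdot\hp$, up to a vanishing error. Given $t$, Hoeffding's combinatorial central limit theorem \cite{Hoe} applies to $\mathcal R$, whose summands are $\Op(n^{-1/2})$. All the covariances converge to their population values.

It remains to compute the bilinear variance $\E(\,\cdot\,)^2$ of the limit of $\mathcal S_3$ when $(g,h)$ has law $\mathsf Q$. By the preceding paragraph and Lemma~\ref{lem:cond}, we may compute in the free model with independent $x,y$, and then condition the Gaussian limit on $U=U'$ and $x\cdot\hp=0$. Write $[\,\cdot,\cdot\,]$ for bilinear covariance in that model. In the following identities all sums and coefficients stand for their population values, so $k=ab$.

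By \eqref{eq:div}, $-\partial_PF_3$ is the row average $\bar Z_{i\cdot}$. Thus \eqref{eq:ibp} gives
\[
 [\mathcal L,\mathcal L]+[\mathcal L',\mathcal L']=\sum_{i\in I}\bar Z_{i\cdot}^2+\sum_{j\in J}\bar Z_{\cdot j}^2=:\Theta .
\]
Define $\psi$ by $[x\cdot\hp,\mathcal L]=\ii\psi$. Since $(P/a)\,\partial_XZ=-(Q/b)\,\partial_YZ$, integration by parts gives $[y\cdot\hq,\mathcal L']=-\ii\psi$. Next, $U=-\sum_i(\mathcal AP)_i+\ii a\,x\cdot\hp$, and $\mathsf E(\dot P-gP)^2=m_0+m_2$. Therefore
\[
 [U,\mathcal L]=k\bar Z-a\psi,\quad [U',\mathcal L']=k\bar Z+b\psi,\quad
 [U,U]=a(a+b),\quad [U',U']=b(a+b).
\]
The variable $\mathcal L+\mathcal L'-\bar ZU$ has bilinear variance $\Theta-k\bar Z^2+2a\bar Z\psi+a^2\bar Z^2$. Its covariances with the independent standard normals $(U-U')/(a+b)$ and $x\cdot\hp$ are $-(\psi+a\bar Z)$ and $\ii\psi$. Conditioning subtracts their squares and leaves $\Theta-k\bar Z^2$. The permutation term contributes
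\[
 \frac1k\sum_{I\times J}(Z_{ij}-\bar Z_{i\cdot}-\bar Z_{\cdot j}+\bar Z)^2=\vartheta-\Theta+k\bar Z^2 .
\]
The total is $\vartheta$. Of this, $\varsigma^2$ belongs to $S$, whose limit is independent of that of $\mathcal S_3-S$. The exponential moment bound now gives
\[
 \E e^{\kappa_3(\mathcal S_3-S)}=e^{\kappa_3^2(\vartheta-\varsigma^2)/2}+o(1)
\]
along every sequence of regular pairs. Substitution in \eqref{eq:reduced} proves Proposition~\ref{prop:ratio}.\qed

\section{Returning to the original board}\label{sec:return}

\begin{proof}[Proofs of Theorems~\ref{thm:couple} and \ref{thm:tilt}]
Let $\Omega'=\Omega\cap\{|S|\le\log n\}$. Proposition~\ref{prop:ratio} and Fatou's lemma for convergence in law give $\liminf\int_{\Omega'}f\ge1$. The total mass of $f$ is at most one. Hence $A+N$ realizes a record in $\Omega'$ with probability tending to one. The weight defining $\mathsf P_{\kappa_3}$ is at most $n^{|\kappa_3|}$, so Lemma~\ref{lem:regular} shows that this measure also concentrates on $\Omega'$. The law of $\omega(A+N)$ is therefore within $o(1)$ of $\mathsf P_{\kappa_3}$ in total variation. If $\kappa_3=0$, the same argument on $\Omega$ puts it within $\Op(n^{-\delta/2})$ of $\mathsf P_G$.

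To remove $N$, form $\widetilde A$ on the supports of $\omega(A+N)$. The product $D^2|\widetilde A^{-1}|^2$ is the sum of the squared $k\times k$ minors. Lemma~\ref{lem:KR} holds for each fixed $A$, so the last assertion of Proposition~\ref{prop:tails} gives
\[
 \E\bigl[\,|\widetilde A^{-1}|^2;\ A+N\text{ realizes a record in }\Omega\,\bigr]
 \le e^{\Op(1)}\int_\Omega e^{\kappa_3S}f_G\le e^{\Op(1)} .
\]
Outside a further event of probability at most $\varepsilon^{1/3}$, we thus have $|\widetilde A^{-1}|\le\varepsilon^{-1/4}$ and $|N|\le n\varepsilon$. The perturbed column strategy solves
\[
 \widetilde A\begin{pmatrix}q_J\\-v\end{pmatrix}=\begin{pmatrix}-(Nq)_I\\1\end{pmatrix}.
\]
Deleting $N$ from the right side moves the solution by at most $n\varepsilon^{3/4}$. The transposed system treats $p$. Since the entries of $A$ are bounded by $R$, the whole record moves by less than $\varepsilon^{1/2}$. By (R4) all positive weights and slacks remain positive. Hence $A$ realizes the new record, on the same supports.

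Together with the cost $\Op(n^{-\delta/2})$ of truncation, this proves Theorem~\ref{thm:tilt}. For two laws with the same third moment, couple the perturbed records maximally and draw each board and its bonuses from their conditional law given the record. Since $2\varepsilon^{1/2}\le\exp(-n^{1/25})$, this is the coupling of Theorem~\ref{thm:couple}, with the stated rate when $\kappa_3=0$.

Conversely, agreement with a record in $\Omega$ changes $S$ by $o(1)$. The likelihood ratio gives $S(\omega(A))\Rightarrow N(\kappa_3\varsigma^2,\varsigma^2)$. As $\varsigma>0$, different third moments give different limits, and no coupling exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Under $\mathsf Q$, both $k$ and $v$ are smooth functions of the thirteen sums. Write $\mathrm d$ for first-order variation about the population values. Then $\Delta_0=\mathrm dk+r\varphi(z)\,\mathrm dz$ and $\Delta_2=2a\,\mathrm da+2\sigma\,\mathrm dz$, with analogous formulas for columns. Differentiate $z=(b-a)|p|$, $z'=(a-b)|q|$, $v=(b-a)|p||q|$ and $k-ab=U$. Using $|p|=a/\sigma$ and $b/a=m_0/m_2$, we find
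\begin{equation}\label{eq:linear}
 \begin{gathered}
 \mathrm dv=|p||q|\Bigl(\frac{\Delta_2}{2a}-\frac{\Delta_2'}{2b}\Bigr),\\
 (\theta+\theta'-1)\,\mathrm dk=\theta\Delta_0+\theta'\Delta_0'-\frac b{2a}\Delta_2-\frac a{2b}\Delta_2'-U .
 \end{gathered}
\end{equation}
Here $\theta=m_0m_1/(m_2\varphi(z_*))$, and $\theta'$ is its column counterpart. Each exceeds $1/2$, because $m_2(z)/m_0(z)$ has negative derivative. The coefficients of $\Delta_0$ and $\Delta_0'$ sum to one in $\mathrm dk$, vanish in $\mathrm dv$, and are opposite in $U-U'$. So $\mathrm dk$ and $\mathrm dv$ are linearly independent on the hyperplane $U=U'$. Lemma~\ref{lem:cond} gives a centered limit with positive definite covariance $\Sigma$.

In the free model $\operatorname{Cov}(\Delta_2,U)=-2a^2$. The bracket in $\mathrm dv$ therefore has covariance $-1$ with the standard normal $(U-U')/(a+b)$. Conditioning lowers its variance by one, which gives the formula for $\Sigma_{22}$. On a square, $\mathrm dk=(\Delta_0+\Delta_0')/2$ on the hyperplane. This form has variance $n/8$ and is uncorrelated with $U-U'$ and with $\mathrm dv$.

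Passing to $\mathsf P_{\kappa_3}$ multiplies the limiting Gaussian density of the thirteen sums by the normalized exponential of a linear form. This preserves the covariance and shifts the mean of $(\mathrm dk/\sqrt n,\,n\,\mathrm dv)$ to $\kappa_3\rho$, where $\rho$ is its limiting covariance with $S$. The densities still converge locally uniformly, so Scheff\'e's lemma gives the local limit for $k$. Theorem~\ref{thm:tilt} transfers both conclusions to $A$, since agreement preserves the support exactly.
\end{proof}

\section{What the argument uses from the game}
Three features of the game were needed. A board realizes at most one record, so no prior estimate on a non-Gaussian optimizer was required. The primal and dual systems have the same determinant, so the Jacobian is a polynomial and can be carried through a Fourier integral. The record is an affine function of the bonuses on fixed supports, apart from a common shift of the payoffs, so the bonuses can be removed once the weights and slacks are separated from zero.

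The moment assumption enters through the truncation and \eqref{eq:cumulant}. We do not know the weakest assumption under which Theorem~\ref{thm:couple} holds. In particular, the present argument does not recover the limit theorem of \cite{Zhou} for symmetric laws with only a finite variance.

\end{document}
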